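# Consistent Proportional Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consistent low-rank approximation of data divided into groups: one ordered orthonormal basis must serve every rank, and each of its prefixes must treat the groups fairly. We prove an Eckart–Young-type theorem for this setting, valid for any number of groups. There is always an ordered basis such that, for every $d$, replacing its first $d$ vectors by any $\ell$-dimensional subspace removes on average at most a fraction $\ell/(d+1)$ of a group's reconstruction error. Only gains enter this average, so groups that lose cannot offset groups that win. The constant is optimal even for a single rank, and hence consistency costs nothing for this guarantee. Treating each row as a group protects all subpopulations at once, without group labels. We give a deterministic polynomial-time algorithm that approaches the bound to any prescribed accuracy and returns the SVD when there is one group. We also prove an asymptotically optimal counterpart for explained variance.

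## 1. Introduction

A low-rank approximation summarizes a data matrix by a few directions. The singular value decomposition (SVD) supplies such summaries for all ranks at once, since its first $d$ vectors span an optimal $d$-dimensional subspace for every $d$ (Eckart & Young, 1936). The rank can therefore be chosen after the computation.

When the rows belong to different groups, the leading singular vectors may neglect some of them. FAIR-PCA responds by minimizing the largest loss of a group (Samadi et al., 2018; Tantipongpipat et al., 2019), but its solutions at different ranks need not be nested. The paper *Consistent Multigroup Low-rank Approximation* (Anonymous; see also Matakos et al., 2025), which we call CMLA, asks for a *consistent* alternative: a single basis whose prefixes are all fair. Its algorithm solves a sequence of rank-1 min-max problems. Each step is exact for two groups and heuristic for more. In neither case does the analysis compare a prefix of two or more vectors with the other available subspaces.

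We obtain such a comparison for every prefix and any number of groups, using *proportionality* as the fairness criterion. A set of groups holding a fraction $\alpha$ of the population has a claim to a fraction $\alpha$ of the dimensions. It should gain little by taking that many dimensions and choosing its own subspace.

More precisely, give the groups weights $w_i$ that sum to one, and let $e_i(U)$ be the squared reconstruction error of group $i$ on a subspace $U$. We construct an ordered basis whose prefix spans $V_d$ satisfy

$$\sum_i w_i\left(1-\frac{e_i(U)}{e_i(V_d)}\right)_+\le\frac{\dim U}{d+1}\qquad\text{for every } d \text{ and every subspace } U. \tag{1}$$

For illustration, let every row be its own group, with equal weights, and keep $99$ vectors. Whichever $5$-dimensional subspace is proposed afterwards, at most $10\%$ of the rows can more than halve their squared error by moving to it. This holds in any ambient dimension and without assumptions on the data.

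Our results are the following.

- We prove (1) and show that its constant cannot be improved, even if consistency is dropped.
- We deduce guarantees for every group, every coalition of groups, and every unlabeled subset of rows.
- We give a polynomial-time algorithm that builds the basis from its last vector to its first, and certifies each prefix.
- We prove an analogous inequality for explained variance, with an asymptotically optimal constant.
- We show that solving each rank separately and nesting the answers afterwards can lose a factor linear in the rank.

Proportionality differs from the min-max criterion, and we do not claim to minimize the marginal loss used in CMLA.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 outlines the method. Section 5 states the problem and the main theorem, and Section 6 gives the algorithm that proves it. Section 7 treats explained variance, Section 8 compares with other approaches, and Section 9 concludes.

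## 2. Related Work

**Multigroup low-rank approximation.** Samadi et al. (2018) and Tantipongpipat et al. (2019) treat FAIR-PCA at a fixed rank through semidefinite programming. Song et al. (2024) give bicriteria algorithms for the largest reconstruction error. CMLA introduces the consistency requirement. Fries et al. (2026) show that sequential constructions can be suboptimal for worst-case objectives. They also order a given optimal subspace by removing one direction at a time. Our algorithm works downwards too, but it carries a certificate from each rank to the next.

**Proportional representation.** Comparing an outcome with what a coalition could obtain from its own share is the idea of the *core*. It has been studied for budgets (Fain et al., 2016), committees (Aziz et al., 2017) and clustering (Chen et al., 2019). Skowron et al. (2017) ask for proportionality of every prefix of a ranking.

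Jiang et al. (2020) prove that stable committees exist for arbitrary monotone preferences, once the shares are reduced by a factor of $32$. Their result needs no slack in the preferences, but it does not give an efficient algorithm for subspaces. Such fixed-size solutions can be nested by doubling (see Lin et al., 2010), at the cost of another constant factor in the shares. In contrast, (1) is informative for every deviation smaller than the full share.

**Matrix scaling.** Reweighting data by inverse Mahalanobis length goes back to Tyler (1987) and Forster (2002). Hardt & Moitra (2013) use this scaling to recover an $\ell$-dimensional subspace containing more than a fraction $\ell/n$ of the points of a set in $\mathbb R^n$. When the scaling exists, it yields the single case $d=n-1$ of (1), through Lemma 5.5 below. Our monotonicity and trace arguments are related to those for Lewis weights (Cohen & Peng, 2015) and ridge leverage scores (Cohen et al., 2017). The ratio $(d+1)/(d+1-\ell)$ that follows from (1) for one group also governs column subset selection (Guruswami & Sinop, 2012). The new ingredient is a descent through nested certificates whose ranks are controlled exactly.

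## 3. Preliminaries

**Notation.** The rows of $\mathbf M\in\mathbb R^{m\times n}$ are divided into nonzero groups $\mathcal G=\{\mathbf A^1,\dots,\mathbf A^k\}$, with Gram matrices $\mathbf B_i=(\mathbf A^i)^\top\mathbf A^i$. The weights $w_i>0$ are arbitrary and sum to one. We put $w(S)=\sum_{i\in S}w_i$ and $x_+=\max\{x,0\}$. The positive semidefinite order is written $\preceq$, and $\mathbf X^\dagger$ is the pseudoinverse of $\mathbf X$.

**Orthogonal projections.** Let $\mathbf P_V$ be the orthogonal projection onto a subspace $V$. The reconstruction error and the explained variance of group $i$ are

$$e_i(V)=\operatorname{tr}\mathbf B_i(\mathbf I-\mathbf P_V),\qquad u_i(V)=\operatorname{tr}\mathbf B_i\mathbf P_V .$$

**Property 1.** For subspaces $U$ and $V$, the subspace $U'=(U+V)\cap V^\perp$ satisfies $\dim U'\le\dim U$ and $u_i(U)\le u_i(V)+u_i(U')$.

This follows from $\mathbf P_U\preceq\mathbf P_{U+V}=\mathbf P_V+\mathbf P_{U'}$.

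**Gain.** The fraction of its error that group $i$ removes by moving from $V$ to $U$ is

$$g_i(U,V)=\left(1-\frac{e_i(U)}{e_i(V)}\right)_+,$$

with $g_i(U,V)=0$ if $e_i(V)=0$. Rescaling a group does not change its gain. In Sections 4–6 we may therefore assume that $\operatorname{tr}\mathbf B_i=1$ for all $i$.

## 4. Overview of the Method

Our basic object is a positive definite matrix that encodes a subspace together with a proof that the subspace is fair.

**Certificates.** Fix $\delta\in(0,1/2]$. For $t>0$ and $\mathbf H\succ0$, define

$$z_i=\operatorname{tr}\mathbf B_i\mathbf H^{-1},\qquad \mu_i=\frac{t\,w_i}{z_i+\delta},\qquad \mathbf C_t(\mathbf H)=\sum_i\mu_i\mathbf B_i. \tag{2}$$

We call $\mathbf H$ a *$t$-certificate* if

$$\mathbf H\succeq\mathbf I\qquad\text{and}\qquad\mathbf H\succeq\mathbf C_t(\mathbf H).$$

Its *support* is the range of $\mathbf H-\mathbf I$. Section 5 shows that every subspace containing the support has average gain at most $\dim U/t$, up to the tolerance $\delta$.

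**Computing a sequence of certificates.** Two facts drive the construction. First,

$$\operatorname{tr}\mathbf C_t(\mathbf H)\mathbf H^{-1}=\sum_i\mu_iz_i\le t. \tag{3}$$

Second, decreasing $\mathbf H$ increases every $z_i$. Hence

$$0\prec\mathbf H'\preceq\mathbf H\ \text{ and }\ t'\le t\quad\Longrightarrow\quad\mathbf C_{t'}(\mathbf H')\preceq\mathbf C_t(\mathbf H). \tag{4}$$

If $t<d+1$, then by (3) the constraint $\mathbf H\succeq\mathbf C_t(\mathbf H)$ is tight in at most $d$ dimensions. A support of larger dimension therefore contains a direction in which $\mathbf H$ can be decreased. By (4), the decreased matrix is still a certificate. We repeat this until the support has dimension at most $d$, then lower $t$ and continue from the same matrix.

**Quality of the solutions.** Since $\mathbf H$ only decreases, the supports are nested. The bound at rank $d$ depends only on the current certificate, so no loss accumulates from one rank to the next.

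## 5. The Proportional Basis Problem

**Problem 1 (PROPORTIONAL-BASIS).** Given $\mathcal G$ and the weights, find an orthonormal basis $\mathbf v_1,\dots,\mathbf v_n$ such that the subspaces $V_d=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_d)$ satisfy

$$\sum_i w_i\,g_i(U,V_d)\le\frac{\dim U}{d+1}$$

for all $0\le d\le n$ and all subspaces $U\subseteq\mathbb R^n$.

**Theorem 5.1.** *Every instance of Problem 1 has a solution.*

The proof is completed in Section 6. We first draw consequences.

**Corollary 5.2.** *Fix a solution of Problem 1, a rank $d$, and a subspace $U$ of dimension $\ell$.*

*(a) Every set $S$ of groups whose share $b=w(S)(d+1)$ exceeds $\ell$ has a member $i$ with*

$$e_i(V_d)\le\frac{b}{b-\ell}\,e_i(U).$$

*(b) Every group with $b_i=w_i(d+1)>\ell$ satisfies*

$$e_i(V_d)\le\frac{b_i}{b_i-\ell}\sum_{j>\ell}\sigma_j^2(\mathbf A^i).$$

*(c) For every $\rho>1$, the groups with $e_i(V_d)>\rho\,e_i(U)$ have total weight at most $\dfrac{\rho}{\rho-1}\cdot\dfrac{\ell}{d+1}$.*

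*Proof.* The weighted average of the gains over $S$ is at most $\ell/b$, so some member has gain at most $\ell/b$. This is (a). For (b), take $S=\{i\}$ and let $U$ be spanned by the first $\ell$ right singular vectors of $\mathbf A^i$. Each group counted in (c) has gain greater than $1-1/\rho$. □

Part (a) covers savings from cooperation. Groups that are each too small to claim a dimension may pool their shares to claim a common subspace. If they use at most a fraction $1-\eta$ of their joint share, they cannot all improve by a factor greater than $1/\eta$. Part (c) applies in particular when $U$ is a min-max optimal subspace.

The groups do not have to be known.

**Corollary 5.3.** *Every matrix with $m$ nonzero rows has an ordered orthonormal basis with the following property. For every $d$, every nonempty set $S$ of rows, and every subspace $U$, the average gain of the rows in $S$ is at most*

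$$\frac{m}{|S|}\cdot\frac{\dim U}{d+1}.$$

*Proof.* Apply Theorem 5.1 with one group of weight $1/m$ for each row, and discard the terms outside $S$. □

**Optimality.** Solving a separate problem at each rank would not improve the bound.

**Proposition 5.4.** *Let $\ell$ divide $d+1$. There is an instance in which, for every $d$-dimensional $V$, some $\ell$-dimensional $U$ has $\sum_iw_ig_i(U,V)\ge\ell/(d+1)$.*

*Proof.* Split the standard basis of $\mathbb R^{d+1}$ into groups of $\ell$ rows, each of weight $\ell/(d+1)$. Some group is not contained in $V$. If $U$ is its span, that group has gain $1$. □

**From certificates to fairness.** Problem 1 has one constraint for every subspace $U$. The next lemma replaces them by the two matrix inequalities that define a certificate.

**Lemma 5.5.** *Let $\mathbf H$ be a $t$-certificate whose support lies in $V$. Then every subspace $U$ satisfies*

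$$\sum_i w_i\left(1-\frac{e_i(U)+\delta}{e_i(V)+\delta}\right)_+\le\frac{\dim U}{t}.$$

*Proof.* The symmetric matrix $\mathbf H$ acts as the identity on $V^\perp$. Hence $\mathbf H^{-1}\succeq\mathbf I-\mathbf P_V$, and $z_i\ge e_i(V)$ for all $i$. Define

$$S=\{i:z_i>e_i(U)\},\qquad \mathbf C_S=\sum_{i\in S}\mu_i\mathbf B_i,\qquad \mathbf N=\mathbf C_S^{1/2}\mathbf H^{-1}\mathbf C_S^{1/2}.$$

From $\mathbf H\succeq\mathbf I$ we get $\mathbf N\preceq\mathbf C_S$. We also have $\mathbf N\preceq\mathbf I$, because $\mathbf C_S\preceq\mathbf H$ and $\mathbf N$ has the same eigenvalues as $\mathbf H^{-1/2}\mathbf C_S\mathbf H^{-1/2}$. Using the second bound on $U$ and the first on $U^\perp$,

$$\sum_{i\in S}\mu_iz_i=\operatorname{tr}\mathbf N\mathbf P_U+\operatorname{tr}\mathbf N(\mathbf I-\mathbf P_U)\le\dim U+\sum_{i\in S}\mu_ie_i(U).$$

Substituting $\mu_i$ from (2) gives

$$t\sum_iw_i\left(1-\frac{e_i(U)+\delta}{z_i+\delta}\right)_+\le\dim U.$$

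Replacing $z_i$ by the smaller quantity $e_i(V)$ cannot increase the left-hand side. □

## 6. Algorithm for the Proportional Basis Problem

Algorithm 1 carries out the descent of Section 4.

---

**Algorithm 1** Proportional Orthonormalization

**Input:** groups, weights, and $\varepsilon,\delta\in(0,1/2]$.

1. Rescale so that $\operatorname{tr}\mathbf B_i=1$. Set $\mathbf H\leftarrow(n/\delta)\mathbf I$ and $V_n\leftarrow\mathbb R^n$.
2. **for** $d=n-1,\dots,0$ **do**
3. &emsp; $t\leftarrow(1-\varepsilon)(d+1)$
4. &emsp; **while** $\operatorname{rank}(\mathbf H-\mathbf I)>d$ **do**
5. &emsp;&emsp; $\mathbf K\leftarrow\mathbf H^{-1/2}\,\mathbf C_t(\mathbf H)\,\mathbf H^{-1/2}$
6. &emsp;&emsp; Choose a unit vector $\mathbf x$ in the support of $\mathbf H$, orthogonal to $d$ leading eigenvectors of $\mathbf K$.
7. &emsp;&emsp; $\theta\leftarrow\min\{\varepsilon,\ 1/(\mathbf x^\top(\mathbf I-\mathbf H^{-1})^\dagger\mathbf x)\}$
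8. &emsp;&emsp; $\mathbf H\leftarrow\mathbf H^{1/2}(\mathbf I-\theta\,\mathbf x\mathbf x^\top)\mathbf H^{1/2}$
9. &emsp; Choose a unit vector $\mathbf v_{d+1}\in V_{d+1}$ orthogonal to the support of $\mathbf H$.
10. &emsp; $V_d\leftarrow V_{d+1}\cap\mathbf v_{d+1}^\perp$ and $\mathbf H_d\leftarrow\mathbf H$
11. **return** $\mathbf v_1,\dots,\mathbf v_n$

---

The guarantees hold for arbitrary choices in Lines 6 and 9. For definiteness, both lines take an admissible vector of least pooled variance $\sum_iw_i\mathbf x^\top\mathbf B_i\mathbf x$.

**Lemma 6.1.** *Let $t=(1-\varepsilon)(d+1)$, and let $\mathbf H$ be a $t$-certificate with $\operatorname{rank}(\mathbf H-\mathbf I)>d$. Then Lines 5–8 are well defined and produce a $t$-certificate $\mathbf H'\preceq\mathbf H$. Moreover, either $\det\mathbf H'=(1-\varepsilon)\det\mathbf H$ or the support loses a dimension.*

*Proof.* The support has dimension at least $d+1$, and Line 6 imposes $d$ linear conditions. So $\mathbf x$ exists. Clearly $\mathbf H'\preceq\mathbf H$ and $\det\mathbf H'=(1-\theta)\det\mathbf H$.

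We first show that $\mathbf H'\succeq\mathbf I$. The matrix $\mathbf R=\mathbf I-\mathbf H^{-1}$ is positive semidefinite, and its range is the support. With $\mathbf y=(\mathbf R^\dagger)^{1/2}\mathbf x$ we therefore have $\mathbf x=\mathbf R^{1/2}\mathbf y$, and

$$\mathbf H'-\mathbf I=\mathbf H^{1/2}\mathbf R^{1/2}(\mathbf I-\theta\,\mathbf y\mathbf y^\top)\mathbf R^{1/2}\mathbf H^{1/2}.$$

Line 7 ensures $\theta\|\mathbf y\|^2\le1$, so this matrix is positive semidefinite. If $\theta<\varepsilon$, then $\theta\|\mathbf y\|^2=1$. Since $\mathbf y$ lies in the range of $\mathbf R$, the rank then drops by one.

Next, $0\preceq\mathbf K\preceq\mathbf I$ because $\mathbf H$ is a certificate, and $\operatorname{tr}\mathbf K\le t$ by (3). All eigenvalues of $\mathbf K$ after the first $d$ are thus at most $t/(d+1)=1-\varepsilon$. The vector $\mathbf x$ lies in the span of their eigenvectors, so

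$$\mathbf I-\mathbf K\succeq\varepsilon\,\mathbf x\mathbf x^\top\succeq\theta\,\mathbf x\mathbf x^\top.$$

Conjugating by $\mathbf H^{1/2}$ and applying (4) yields $\mathbf H'\succeq\mathbf C_t(\mathbf H)\succeq\mathbf C_t(\mathbf H')$. □

**Theorem 6.2.** *Algorithm 1 executes Line 8 at most $n+\varepsilon^{-1}n\ln(n/\delta)$ times in total. It returns an orthonormal basis such that, for every $d$ and every subspace $U$,*

$$\sum_iw_i\left(1-\frac{e_i(U)+\delta\|\mathbf A^i\|_F^2}{e_i(V_d)+\delta\|\mathbf A^i\|_F^2}\right)_+\le\frac{\dim U}{(1-\varepsilon)(d+1)}. \tag{5}$$

*Proof.* For $t\le n$ we have $\mathbf C_t(\mathbf H)\preceq(n/\delta)\sum_iw_i\mathbf B_i\preceq(n/\delta)\mathbf I$, so the initial matrix is a certificate. Lowering $t$ preserves this property by (4), and each update preserves it by Lemma 6.1.

The relation $0\preceq\mathbf H'-\mathbf I\preceq\mathbf H-\mathbf I$ shows that each support is contained in the previous one. At most $n$ updates therefore reduce its dimension. Every other update multiplies the determinant by $1-\varepsilon$. The determinant starts at $(n/\delta)^n$ and never falls below $1$, which bounds the number of updates.

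At Line 9 the support has dimension at most $d$, and by induction it lies in the $(d+1)$-dimensional space $V_{d+1}$. Hence $\mathbf v_{d+1}$ exists, and $V_d$ contains the support of $\mathbf H_d$. The chosen vectors are orthonormal, with $V_d=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_d)$. Lemma 5.5 gives (5) for $d<n$. For $d=n$ the left-hand side is zero. □

*Proof of Theorem 5.1.* Run Algorithm 1 with $\varepsilon=\delta=1/j$ for $j=2,3,\dots$. By compactness of the orthogonal group, a subsequence of the resulting bases converges to an orthonormal basis. Let $V_d$ denote its prefix spans.

Fix $d$ and $U$. In (5), keep only the groups for which the limit satisfies $e_i(V_d)>0$. Their terms converge to $w_ig_i(U,V_d)$, and the right-hand side converges to $\dim U/(d+1)$. All other groups have gain zero by definition. □

**Complexity.** We use real arithmetic and count a symmetric eigendecomposition as $O(n^3)$ operations. One update costs $O(kn^2+n^3)$. The entire basis is thus obtained in

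$$O\big(mn^2+\varepsilon^{-1}(k+n)\,n^3\log(n/\delta)\big)$$

operations, with no dependence on condition numbers or on the smallest weight. The matrices $\mathbf H_d$ allow (5) to be verified independently of the algorithm.

**A single group.** The method extends the SVD, as we prove in Appendix A.1.

**Lemma 6.3.** *Let $k=1$, and suppose the eigenvalues of $\mathbf B_1$ are distinct. If ties among eigenvectors of $\mathbf K$ are resolved in the eigenbasis of $\mathbf B_1$, then Algorithm 1 returns the right singular vectors in decreasing order of singular value.*

## 7. Analysis for Explained Variance

When every low-dimensional subspace explains little of the data, relative changes in error are small, and explained variance is the more sensitive measure. It admits a parallel theorem. This is an existence result, and we make no claim about running time.

**Theorem 7.1.** *For any groups and weights there is an ordered orthonormal basis such that, for all $3\le d\le n$ and all subspaces $U$, every $u_i(V_d)$ is positive and*

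$$\sum_iw_i\left(\frac{u_i(U)}{u_i(V_d)}-1\right)_+\le\frac{\dim U}{\max\{d/6,\ d-5\sqrt d\}}.$$

*The denominator cannot be replaced by any number greater than $d$, even at a single rank.*

Thus the members of a coalition $S$ cannot all more than double their explained variance with $w(S)(d-5\sqrt d)$ dimensions.

We build the basis from blocks of growing size. Each block maximizes the Nash social welfare, an objective brought to PCA by Tantipongpipat et al. (2019). Deriving proportionality from its optimality conditions is a familiar idea (see Fain et al., 2016). Here the feasible set is not convex, and we use the second-order condition.

**Lemma 7.2.** *Let $L$ be a subspace, let $3\le p\le\dim L$, and put $I=\{i:u_i(L)>0\}$. There is a $p$-dimensional $W\subseteq L$ with $u_i(W)>0$ for all $i\in I$, such that every unit vector $\mathbf v\in L\cap W^\perp$ satisfies*

$$\sum_{i\in I}w_i\frac{\mathbf v^\top\mathbf B_i\mathbf v}{u_i(W)}\le\frac1{p-2}.$$

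Both proofs are in the appendix. Interleaving the bases of Theorems 5.1 and 7.1 and orthonormalizing gives a single basis with both guarantees, with $\lfloor d/2\rfloor$ in place of $d$.

## 8. Comparison with Other Approaches

We use two explicit instances to show that existing approaches do not yield Theorem 5.1.

### 8.1. Pooled and Min-max Methods

Let group 1 consist of the row $\mathbf e_1$, and group 2 of the rows $\sqrt n\,\mathbf e_2,\dots,\sqrt n\,\mathbf e_n$. With equal weights, Corollary 5.2(b) gives group 1 zero error for every $d\ge2$.

For $1\le d\le n-1$, the pooled SVD leaves group 1 with error $1$. If a $d$-dimensional subspace leaves it with error $x$, the two marginal losses are $x$ and $n(1-x)$. The FAIR-PCA optimum therefore has $x=n/(n+1)$.

Now consider one of the first $n-1$ steps of the CMLA algorithm, when group 1 has error $x$. A new vector that removes an amount $c$ of this error has rank-1 losses $x-c$ and $nc$. The algorithm takes $c=x/(n+1)$. After $d\le n-1$ steps, group 1 still has error $(n/(n+1))^d>1/e$.

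For all three methods the left-hand side of (1), with $U=\operatorname{span}(\mathbf e_1)$, remains at least $1/2$ up to rank $n-1$.

### 8.2. Nesting Separately Computed Solutions

One could compute a fair subspace $W_d$ for each rank and then look for a consistent basis with similar errors. This can fail even when every group's error is nonincreasing along the sequence $W_d$.

**Proposition 8.1.** *For every $r\ge1$ there are groups in $\mathbb R^{2r}$ and subspaces $W_r,\dots,W_{2r-1}$, with $\dim W_d=d$ and each $e_i(W_d)$ nonincreasing in $d$, that have the following property. For every ordered orthonormal basis there are $i$ and $d$ with*

$$e_i(V_d)>0\qquad\text{and}\qquad e_i(V_d)\ge\frac r2\,e_i(W_d).$$

The proof is in Appendix A.4. Consistency can thus be expensive in general, although it costs nothing in (1).

## 9. Conclusion

Every collection of groups has one ordered basis whose prefixes all satisfy the proportionality inequality (1), with the best constant possible for a single rank. A sequence of rank-1 updates computes it to any prescribed accuracy. The result holds for arbitrarily many groups and can be applied without group labels.

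Two quantitative questions remain open. For a coalition that deviates with exactly $w(S)d$ dimensions, Corollary 5.2(a) gives the factor $d+1$, and we do not know whether a consistent basis can achieve a constant there. We also do not know whether the $\sqrt d$ term in Theorem 7.1 is necessary.

## References

Anonymous. Consistent multigroup low-rank approximation. Manuscript.

Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., and Walsh, T. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.

Chen, X., Fain, B., Lyu, L., and Munagala, K. Proportionally fair clustering. In *ICML*, 2019.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

Cohen, M. B., Musco, C., and Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

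Fain, B., Goel, A., and Munagala, K. The core of the participatory budgeting problem. In *WINE*, 2016.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

Fries, A., Reichstein, M., Blei, D., and Peters, J. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

Jiang, Z., Munagala, K., and Wang, K. Approximately stable committee selection. In *STOC*, 2020.

Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. P. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 2010.

Matakos, A., Ciaperoni, M., and Mannila, H. Fair PCA, one component at a time. arXiv:2503.21563, 2025.

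Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: One extra dimension. In *NeurIPS*, 2018.

Skowron, P., Lackner, M., Brill, M., Peters, D., and Elkind, E. Proportional rankings. In *IJCAI*, 2017.

Song, Z., Vakilian, A., Woodruff, D., and Zhou, S. On socially fair low-rank approximation and column subset selection. In *NeurIPS*, 2024.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

Tyler, D. E. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.

## A. Proofs

### A.1. Proof of Lemma 6.3

*Proof.* Write $\mathbf B_1=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n\ge0$. We show by induction that $\mathbf H=\operatorname{diag}(h_1,\dots,h_n)$ with $h_1\ge\dots\ge h_n$, where each $h_j$ equals $1$ or $(1-\varepsilon)^qn/\delta$ for an integer $q\ge0$.

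If this holds, then $\mathbf K$ is diagonal with entries $\mu_1\lambda_j/h_j$. Line 6 selects $\pm\mathbf e_j$, where $j$ is the largest index that has $h_j>1$ and is not among the $d$ leading indices of $\mathbf K$. Line 8 replaces $h_j$ by $\max\{1,(1-\varepsilon)h_j\}$.

The order could be disturbed only if $j<n$ and $h_{j+1}>1$. In that case $j+1$ is a leading index, so $\lambda_{j+1}/h_{j+1}\ge\lambda_j/h_j$, and hence $h_j>h_{j+1}$. Both values lie on the same geometric grid, so $(1-\varepsilon)h_j\ge h_{j+1}$. This completes the induction.

At Line 9 the support is therefore contained in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$. By downward induction $V_{d+1}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{d+1})$, and the admissible vector of least variance is $\pm\mathbf e_{d+1}$. □

### A.2. Proof of Lemma 7.2

*Proof.* Let $W$ maximize the continuous function $\prod_{i\in I}u_i(W)^{w_i}$ over the $p$-dimensional subspaces of $L$. The maximum is positive, because $L$ is not a union of the finitely many proper subspaces $L\cap\ker\mathbf B_i$, $i\in I$. Write $u_i=u_i(W)>0$.

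Let $\mathbf x_1,\dots,\mathbf x_p$ be an orthonormal basis of $W$, and set

$$a_i=\mathbf v^\top\mathbf B_i\mathbf v,\qquad b_{ij}=\mathbf v^\top\mathbf B_i\mathbf x_j,\qquad c_{ij}=\mathbf x_j^\top\mathbf B_i\mathbf x_j .$$

Replacing $\mathbf x_j$ by $\mathbf x_j\cos\phi+\mathbf v\sin\phi$ changes $u_i$ to $u_i+b_{ij}\sin2\phi+(a_i-c_{ij})\sin^2\phi$. The logarithm of the objective has nonpositive second derivative at $\phi=0$, so

$$\sum_{i\in I}w_i\left(\frac{a_i-c_{ij}}{u_i}-\frac{2b_{ij}^2}{u_i^2}\right)\le0.$$

Sum over $j$. We have $\sum_jc_{ij}=u_i$, and Cauchy–Schwarz gives $b_{ij}^2\le a_ic_{ij}$. It follows that

$$(p-2)\sum_{i\in I}\frac{w_ia_i}{u_i}\le\sum_{i\in I}w_i\le1.\qquad\square$$

### A.3. Proof of Theorem 7.1

*Proof.* For $j=1,2,\dots$, obtain $W_j$ from Lemma 7.2 with $p=j+2$ and $L=(W_1+\dots+W_{j-1})^\perp$, for as long as $\dim L\ge j+2$. List orthonormal bases of these blocks in order, and complete the list to a basis of $\mathbb R^n$. Every group has $u_i(W_1)>0$.

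Fix $d\ge3$. Let $J\ge1$ be the number of complete blocks among the first $d$ vectors, and put $T=J(J+1)/2$. Then

$$T+2J\le d\le T+3J+2.$$

The first inequality gives $(J+1)^2\le2d$. The second then gives $T\ge d-3\sqrt{2d}\ge d-5\sqrt d$. Since $3J+2\le5T$, it also gives $T\ge d/6$.

Let $\mathbf v\perp V_d$ be a unit vector, and let $a_i=\mathbf v^\top\mathbf B_i\mathbf v$. A group with $a_i>0$ belongs to the set $I$ of each of the first $J$ blocks. For such a group, Cauchy–Schwarz yields

$$T^2\le\sum_{j\le J}u_i(W_j)\sum_{j\le J}\frac{j^2}{u_i(W_j)}\le u_i(V_d)\sum_{j\le J}\frac{j^2}{u_i(W_j)}.$$

Applying Lemma 7.2 to each block, we obtain

$$\sum_i\frac{w_ia_i}{u_i(V_d)}\le\frac1{T^2}\sum_{j\le J}j^2\cdot\frac1j=\frac1T.$$

Now sum this inequality over an orthonormal basis of $U'=(U+V_d)\cap V_d^\perp$. By Property 1, $(u_i(U)-u_i(V_d))_+\le u_i(U')$ and $\dim U'\le\dim U$. This proves the upper bound.

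For the lower bound, take the standard basis vectors of $\mathbb R^k$ as $k$ equally weighted groups. Every $d$-dimensional $V$ has $\sum_iu_i(V)=d$, so $u_i(V)\le d/k$ for some $i$. With $U=\operatorname{span}(\mathbf e_i)$, the left-hand side is at least $1/d-1/k$. Let $k\to\infty$. □

### A.4. Proof of Proposition 8.1

*Proof.* Let $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_r,\mathbf b_r$ be an orthonormal basis, and put $\mathbf x_j=\mathbf a_j+\mathbf b_j/\sqrt r$. The groups have row sets $\{\mathbf a_j\}$ and $\{\mathbf a_j,\mathbf b_j\}$ for each $j$, together with $G=\{\mathbf x_1,\dots,\mathbf x_r\}$. For $s=1,\dots,r$, let

$$W_{r+s-1}=\operatorname{span}(\mathbf a_1,\mathbf b_1,\dots,\mathbf a_{s-1},\mathbf b_{s-1},\mathbf a_s,\mathbf x_{s+1},\dots,\mathbf x_r).$$

The error of $G$ is always $1/r$. The error of $\{\mathbf a_j\}$ is $1/(r+1)$ for $s<j$ and zero afterwards. The error of $\{\mathbf a_j,\mathbf b_j\}$ is $1$ for $s\le j$ and zero afterwards. All errors are thus nonincreasing.

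Consider any ordered basis. If $e_i(V_d)>0=e_i(W_d)$ for some $i$ and $d$, we are done. Otherwise each $V_{r+s-1}$ contains $\mathbf a_1,\dots,\mathbf a_s$ and $\mathbf b_1,\dots,\mathbf b_{s-1}$. Its orthogonal complement has dimension $r-s+1$, so it contains a unit vector $\mathbf y_s$ orthogonal to $\mathbf b_{s+1},\dots,\mathbf b_r$. This vector has the form

$$\mathbf y_s=\beta_s\mathbf b_s+\sum_{j>s}\alpha_{sj}\mathbf a_j .$$

By consistency, $\mathbf y_s\perp V_r$. Consequently,

$$e_G(V_r)\ge\sum_{j>s}\langle\mathbf y_s,\mathbf x_j\rangle^2=1-\beta_s^2,\qquad \operatorname{dist}(\mathbf x_s,V_r)^2\ge\langle\mathbf y_s,\mathbf x_s\rangle^2=\frac{\beta_s^2}{r}.$$

If some $\beta_s^2\le1/2$, the first bound gives $e_G(V_r)\ge1/2$. Otherwise, summing the second bound over $s$ gives the same conclusion. Since $e_G(W_r)=1/r$, the proposition follows. □
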